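# Community Detection under Arbitrary Stale Edges of Logarithmic Degree: The Sharp Threshold for Exact List Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—When edges persist, a network snapshot mixes edges generated by the present communities with stale edges from an unobserved past. This paper finds the limit of exact recovery from one snapshot when that past is chosen by an adversary. We work in the general stochastic block model, with a fixed number of communities, known positive parameters, and logarithmic degrees. The adversary chooses the previous labels, in their stationary proportions, and the previous graph, subject to a logarithmic bound on expected degrees. Each label then takes one step of a Markov chain with positive transition probabilities, and a fixed fraction of the node pairs is redrawn. Stale edges may outnumber fresh ones. If a worst-case Chernoff–Hellinger divergence exceeds one, a polynomial-time algorithm outputs a list of bounded size that contains the exact partition. If the divergence is below one, even lists of stretched-exponential size fail. Under a regularity condition that holds for planted partitions and for generic parameters, the smallest sufficient list size is $1+\lfloor c/\lambda\rfloor$ whenever $c/\lambda$ is not an integer. Here $c$ is the stale degree budget and $\lambda$ is the degree needed to imitate one community structure.

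**Index Terms**—Community detection, stochastic block model, dynamic network, edge persistence, exact recovery, list decoding, semidefinite programming.

## 1 Introduction

Community detection infers the groups in a network from its connections. In a network that changes over time, a connection often outlives the affiliation that produced it. A contact list, for example, records former colleagues and neighbors together with present ones, and does not say which are which.

Zahedi Moghaddam and Nosratinia [1] asked how such persistence affects exact recovery. They used a Markov stochastic block model (SBM), closely related to that of [2], in which each node pair either keeps its status or is redrawn according to the current labels. Their estimator observes the previous snapshot, whose dependence on the current labels is described by two block parameters.

Often the previous snapshot is unavailable, and there is little reason to expect it to follow a block model. It may contain cliques, geometry, or rival communities stronger than the present ones. Maximum likelihood under an SBM can then select the wrong partition. Local voting is also unreliable, since a cluster of stale edges can sustain a cluster of wrong labels. This paper keeps the transition rule of [1] and removes the model for the past.

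### 1.1 Contribution

We allow any previous graph with expected degrees at most $\Delta\ln n$, for any fixed $\Delta$. It may depend arbitrarily on the previous labels, which have their stationary proportions. The number of communities is fixed, the parameters are known, and all connection and transition probabilities are positive.

First, we find the phase transition for exact recovery with a list of bounded size, and attain it in polynomial time (Theorems 1 and 2). This extends the Chernoff–Hellinger threshold of the static SBM to graphs in which an adversary supplies edges at every node, and possibly most edges overall.

Second, for regular parameters (Definition 2), we find the smallest possible list size, except at the points where it jumps (Theorems 3 and 4). In particular, this determines when a single partition can be recovered. The same list size suffices for labeling all but an arbitrarily small fraction of the nodes, however large $\Delta$ is.

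### 1.2 Related Works

The exact recovery threshold of the static SBM was found in [3], [4] for two symmetric communities and by Abbe and Sandon [5] in general. Semidefinite programming (SDP) attains it for two symmetric communities [6]. Dynamic models with moving labels or persistent edges are studied in [1], [2], [7], [8]. Each of these specifies a law for the earlier snapshots.

Several adversarial variants of the SBM are known. The monotone adversary of [9] may only make changes that agree with the partition. The works [10]–[14] allow harmful, adaptive corruption of a small part of the graph and seek partial recovery. The adversary in this paper sees neither the label transitions nor the fresh edges, but may supply most of the graph. The model of [15] also superposes arbitrary graphs; there the goal is a cheap balanced cut, since the planted cut need not be identifiable. Specific random backgrounds are treated in [16], [17], and lists are used against a majority of outliers in [18]. To our knowledge, no sharp exact recovery threshold has been published for an arbitrary background graph.

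Several of our ideas have precedents. The list size converse adapts symmetrization from arbitrarily varying channels [19], [20]. The final node test is a minimax test in the spirit of [21]. Our dimension bound is a version of the local-to-global argument of [22], followed by subspace enumeration [23]. The choice of scale in the SDP follows the increment argument of strong regularity [24].

## 2 Edge Evolution from an Unknown Past

### 2.1 Markov SBM Graphs

Fix $k\ge2$, a symmetric $k\times k$ matrix $Q$ with positive entries, and constants $\eta\in(0,1)$ and $\Delta>0$. Fix also a $k\times k$ stochastic matrix $\Pi$ with rows $\pi_1,\dots,\pi_k$, smallest entry $\kappa>0$, and stationary distribution $p$. Throughout, $m\triangleq\ln n$.

**Definition 1.** An *admissible past* consists of labels $g\in[k]^n$ and a symmetric matrix $\mathbf M\in[0,1]^{n\times n}$ with zero diagonal, such that every row sum of $\mathbf M$ is at most $\Delta m$, and each label $a$ occurs $np_a\pm n^{2/3}$ times in $g$.

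The previous snapshot has independent edges with probabilities $M_{ij}$. Independently, each node draws its current label $x_i$ from $\pi_{g_i}$. Each pair then keeps its status with probability $1-\eta$. Otherwise it is redrawn, and becomes an edge with probability $Q_{x_ix_j}m/n$. Given $x$, the current snapshot $\mathbf A$ therefore has independent entries with

$$\mathbb P(A_{ij}=1\mid x)=(1-\eta)M_{ij}+W_{x_ix_j}\frac mn,\qquad W\triangleq\eta Q.\tag{1}$$

Since $\mathbf M$ may be an adjacency matrix, every graph of maximum degree at most $\Delta m$ is allowed. By conditioning, so is every random graph obeying this degree bound.

### 2.2 Recovery Criteria

An *$L$-list estimator* observes $\mathbf A$, knows $(Q,\Pi,\eta,\Delta)$, and outputs at most $L$ labelings. The *distance* between two labelings is the fraction of nodes on which they disagree, minimized over permutations of $[k]$.

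The estimator achieves *$\varepsilon$-recovery* if its list contains a labeling within distance $\varepsilon$ of $x$ with probability tending to one, uniformly over admissible pasts. *Exact recovery* is the case $\varepsilon=0$.

## 3 Community Detection via SDP and List Decoding

### 3.1 Phase Transition

Let $c\triangleq(1-\eta)\Delta$. In units of $m$, a node with label $a$ has on average $\mu_a\triangleq(W_{ar}p_r)_{r\in[k]}$ fresh neighbors in the $k$ communities. Its fresh degree is $d_a\triangleq\sum_rW_{ar}p_r$. Stale edges shift $\mu_a$ by an element of

$$\mathcal T\triangleq\Big\{\sum_r\theta_r\pi_r:\ \theta_r\ge0,\ \sum_r\theta_r\le c\Big\}.$$

Put $\mathcal T_a\triangleq\mu_a+\mathcal T$. Recall the Chernoff–Hellinger divergence [5],

$$D_+(u,v)\triangleq\max_{t\in[0,1]}\sum_r\big(tu_r+(1-t)v_r-u_r^tv_r^{1-t}\big),$$

and define

$$\Gamma\triangleq\min_{a\ne b}\ \min_{u\in\mathcal T_a,\ v\in\mathcal T_b}D_+(u,v).\tag{2}$$

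**Theorem 1** (Necessary Condition). *If $\Gamma<1$, there is $\vartheta>0$ such that, for every sequence of $\exp(n^\vartheta)$-list estimators, the probability of exact recovery tends to zero along some sequence of admissible pasts.*

*Proof.* See Appendix A. □

**Theorem 2** (Sufficient Condition). *If $\Gamma>1$, a randomized polynomial-time $L$-list estimator achieves exact recovery, where $L$ depends only on $(Q,\Pi,\eta,\Delta)$.*

*Proof.* See Appendix B. □

### 3.2 List Size

Define

$$\lambda\triangleq\max_ad_a-\min_{a,b}W_{ab}.\tag{3}$$

**Theorem 3** (Necessary List Size). *Let $L\ge1$ be an integer with $L\lambda<c$, and let $0\le2\varepsilon<1-\sum_ap_a^2$. For every $L$-list estimator there is an admissible past under which the probability of $\varepsilon$-recovery is at most $\frac L{L+1}+o(1)$.*

*Proof.* See Appendix C. □

**Definition 2.** A *symmetry* is a permutation of $[k]$ that preserves both $Q$ and $\Pi$. The parameters are *regular* if:

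1. the all-ones vector and the vectors $Qv$ with $\sum_av_a=0$ span $\mathbb R^k$;
2. every permutation that preserves $p$ is a symmetry.

Almost all pairs $(Q,\Pi)$ are regular. So is the planted partition model, with distinct within- and between-community parameters and label transitions that treat all communities alike. Regularity implies $\lambda>0$.

**Theorem 4** (Sufficient List Size). *Let the parameters be regular, and put $L^*\triangleq1+\lfloor c/\lambda\rfloor$.*

1. *If $\Gamma>1$, a randomized polynomial-time $L^*$-list estimator achieves exact recovery.*
2. *For any value of $\Gamma$ and any fixed $\varepsilon>0$, a polynomial-time $L^*$-list estimator achieves $\varepsilon$-recovery.*

*Proof.* See Appendix D. □

By Theorem 3, $L^*$ cannot be reduced, for exact recovery or for small $\varepsilon$, when $c/\lambda$ is not an integer.

**Corollary 1.** *Let $k=2$ and $Q_{11}=Q_{22}=\alpha>\beta=Q_{12}$. Suppose each label is retained with probability $(1+\rho)/2$, where $0\le\rho<1$. Exact recovery with a list of fixed size $L$ is possible in polynomial time if*

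$$\sqrt{\eta\alpha+(1-\rho)c}-\sqrt{\eta\beta+(1+\rho)c}>\sqrt2\qquad\text{and}\qquad L>\frac{2c}{\eta(\alpha-\beta)}.\tag{4}$$

*It is impossible if either inequality is strictly reversed.*

*Proof.* The parameters are regular and $\lambda=\eta(\alpha-\beta)/2$. Since $D_+$ is jointly convex and the model is symmetric, (2) has a minimizer with $v=(u_2,u_1)$. For such a pair, $D_+(u,v)=(\sqrt{u_1}-\sqrt{u_2})^2$, where

$$2u=\big(\eta\alpha+(1-s)\theta,\ \eta\beta+(1+s)\theta\big),\qquad |s|\le\rho,\quad 0\le\theta\le c.$$

If $u_1=u_2$ is attainable, then $\Gamma=0$. Otherwise the minimum is at $s=\rho$ and $\theta=c$. Thus $\sqrt{2\Gamma}$ is the positive part of the difference of square roots in (4). Theorems 1, 3 and 4 finish the proof. □

**Remark 1.** Setting $c=0$ in (2) gives the threshold of [5] for the fresh edges alone. In Corollary 1 this is $\eta(\sqrt\alpha-\sqrt\beta)^2>2$, the threshold in [1] when the previous snapshot is observed but uninformative. The terms containing $c$ measure the worst-case cost of not observing it.

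**Remark 2.** In Corollary 1, larger label persistence $\rho$ shrinks the exact recovery region, because the adversary can aim its edges better. The required list size does not depend on $\rho$.

### 3.3 The Estimator

The estimator starts from a *seed* $U$ that contains each node independently with a fixed probability $\gamma$. Let $\bar{\mathbf A}$ be the restriction of $\mathbf A$ to $U$, divided by $\gamma m$. With $\mathbf J$ the all-ones matrix, consider the following SDP in symmetric matrices $\mathbf X$ and $\mathbf B$:

$$\begin{aligned}\Phi(K)\triangleq\max\quad&|U|^{-1}\langle\mathbf X,\mathbf J\rangle_F\\ \text{s.t.}\quad&0\le X_{ij}\le\bar A_{ij},\qquad X_{ij}\le B_{ij},\\ &\mathbf B\preceq K\big(|U|^{-1}\mathbf J+m^{-1/4}\mathbf I\big).\end{aligned}\tag{5}$$

The matrix $\bar{\mathbf A}$ may have order $n/\ln n$ large eigenvalues. For a suitable $K$, the solution of (5) has boundedly many, and their eigenvectors still carry the communities. Enumeration then gives a bounded list of labelings of $U$. For regular parameters, further convex programs reduce this list to $L^*$ members. Finally, each member is extended to the other nodes by a vote in which a neighbor abstains when its own neighborhood shows signs of error.

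## 4 Numerical Examples

Table 1 evaluates the formulas of Corollary 1 for $\alpha=90$, $\beta=10$ and $\Delta=50$. The past may thus have the same mean degree as the SBM itself. No simulation is involved.

**TABLE 1.** Divergence and list size under edge persistence

| $\eta$ | $c$ | $L^*$ | $\Gamma$ at $\rho=0$ | $\Gamma$ at $\rho=0.5$ |
|---|---|---|---|---|
| 0.60 | 20 | 1 | 6.14 | 2.00 |
| 0.50 | 25 | 2 | 4.17 | 0.57 |
| 0.30 | 35 | 3 | 1.46 | 0 |
| 0.10 | 45 | 12 | 0.16 | 0 |

At $\eta=0.3$ and $\rho=0$, the adversary may supply 70% of the edges. The exact partition can still be placed in a list of three, and no estimator can guarantee a list of two.

## 5 Conclusion

In the Markov SBM with positive parameters, an adversarial past of logarithmic degree obstructs recovery in two ways. It can disguise individual nodes, which determines $\Gamma$, and it can imitate whole partitions, which determines $L^*$. For regular parameters, and away from the boundary cases $\Gamma=1$ and $c/\lambda\in\mathbb N$, there is no other statistical or computational obstruction.

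The boundary cases, the optimal list size without regularity, and chains with zero transition probabilities remain open. The constants in the enumeration step are very large, so a practical algorithm is also of interest.

## Appendix A: Proof of Theorem 1

In the appendices, "whp" means with probability $1-o(1)$, uniformly over admissible pasts. Distances in $\mathbb R^k$ use the $\ell_1$ norm $|\cdot|$, and $\mathbf e_a$ is the $a$th unit vector. For $y\ge0$ and $u>0$, let

$$\mathrm{KL}(y\|u)\triangleq\sum_r\big(y_r\ln(y_r/u_r)-y_r+u_r\big).$$

With powers taken entrywise,

$$t\,\mathrm{KL}(y\|u)+(1-t)\mathrm{KL}(y\|v)=\mathrm{KL}(y\|u^tv^{1-t})+\sum_r\big(tu_r+(1-t)v_r-u_r^tv_r^{1-t}\big).\tag{6}$$

Since $\Gamma<1$, there are $a\ne b$ and vectors

$$u=\mu_a+\sum_\ell\theta^0_\ell\pi_\ell,\qquad v=\mu_b+\sum_\ell\theta^1_\ell\pi_\ell$$

with $\Gamma'\triangleq D_+(u,v)<1$. By continuity, we may assume that both nonnegative coefficient vectors have sum strictly below $c$.

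Let $y=u^tv^{1-t}$ at the maximizing $t$. If $u\neq v$, this $t$ is interior, and the first-order condition together with (6) gives

$$\mathrm{KL}(y\|u)=\mathrm{KL}(y\|v)=\Gamma'.\tag{7}$$

If $u=v$, (7) is immediate.

**A random past.** Draw the $g_i$ independently from $p$. Fix a set $S$ of $\lfloor n/m^3\rfloor$ nodes, and give each $i\in S$ an independent fair bit $s_i$. For $i\in S$ and $j\notin S$, set

$$(1-\eta)M_{ij}=(1-\eta)M_{ji}=\frac mn\cdot\frac{\theta^{s_i}_{g_j}}{p_{g_j}}.$$

All other entries are zero. This past is admissible whp, so it suffices to show that the average success probability vanishes.

Let $S_0$ consist of the nodes $i\in S$ with $(x_i,s_i)\in\{(a,0),(b,1)\}$. Reveal to the estimator the set $S_0$, the current labels outside $S_0$, and the bits on $S\setminus S_0$. The remaining bits are a priori independent with odds $p_b/p_a$, and they determine $x$.

Call $i\in S_0$ *ambiguous* if:

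1. for each $r$, it has exactly $\lfloor my_r\rfloor$ neighbors outside $S$ with label $r$;
2. it has no neighbor in $S$, and none of its neighbors is adjacent to another node of $S$.

This property is determined by the graph and the revealed data.

**There are many ambiguous nodes.** Condition on typical $(g,x,s)$, so that $|S_0|=\Theta(n/m^3)$. The counts in condition 1 are independent sums of Bernoulli variables, with means $mu_r+o(1)$ or $mv_r+o(1)$. Their joint law is within $O(m^2/n)$ of a product of Poisson laws in total variation. By (7) and Stirling's formula, condition 1 therefore has probability $n^{-\Gamma'+o(1)}$, independently over $i\in S_0$.

Given the edges from $i$ to $S^c$ and condition 1, condition 2 fails with probability $O(m^2|S|/n)=o(1)$. Chebyshev's and Markov's inequalities now show that whp there are at least $n^{1-\Gamma'-o(1)}$ ambiguous nodes.

**Their bits remain uncertain.** Write $P_{ij}$ for the right side of (1). Since $\mathbb P(g_j=\ell\mid x_j=r)=p_\ell\pi_\ell(r)/p_r$, for $i\in S_0$ and $j\notin S$ the average of $P_{ij}$ over $g_j$ is

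$$\frac mn\frac{u_r}{p_r}\ \text{ if }s_i=0,\qquad \frac mn\frac{v_r}{p_r}\ \text{ if }s_i=1,\qquad\text{where }r=x_j.$$

The likelihood of the unknown bits is proportional to a factor for the pairs inside $S$, times

$$\prod_{j\notin S}\mathbb E_{g_j\mid x_j}\prod_{i\in S}P_{ij}^{A_{ij}}(1-P_{ij})^{1-A_{ij}}.$$

Switch the bit of an ambiguous node $i$ from 0 to 1, holding the other bits at arbitrary values. Since $\sum_{i'\in S}P_{i'j}=O(m^{-2})$, the factors change as follows.

- The factor for pairs inside $S$ is multiplied by $1+O(m^{-2})$.
- The factor of a neighbor of $i$ with label $r$ is multiplied by $(v_r/u_r)(1+O(m^{-2}))$.
- Whp, $O(n/m^2)$ other nodes have a neighbor in $S$. Each of their factors is multiplied by $1+O(m/n)$.
- Whp, $np_r+O(n/m^2)$ nodes with label $r$ remain. Each of their factors is multiplied by $\exp\big(-\frac mn\big[\frac{v_r-u_r}{p_r}+O(m^{-2})\big]\big)$.

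By (7), the likelihood ratio is

$$(1+o(1))\prod_r(v_r/u_r)^{\lfloor my_r\rfloor}e^{-m(v_r-u_r)}=e^{O(1)}.$$

Hence either value of an ambiguous bit has posterior probability at most a constant $q<1$, given all the other bits. By the chain rule, every labeling has posterior probability at most $q^{n^{1-\Gamma'-o(1)}}$. A list of size $\exp(n^\vartheta)$ covers at most $k!\exp(n^\vartheta)$ labelings, so any $0<\vartheta<1-\Gamma'$ proves the theorem. □

## Appendix B: Proof of Theorem 2

Convex programs and eigenvalue problems are described as if solved exactly. All comparisons have constant slack, so polynomial-time approximations suffice.

Write $\mathbf A=\mathbf H+\mathbf F$, where $\mathbf H$ contains the copied (*stale*) edges and $\mathbf F$ the redrawn (*fresh*) edges. The matrix $\mathbf H$ is independent of $x$ and has independent entries with means $(1-\eta)M_{ij}$. Given $(\mathbf H,x)$, the entries of $\mathbf F$ are independent with means

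$$\frac{1-H_{ij}}{1-(1-\eta)M_{ij}}\,W_{x_ix_j}\frac mn=\big(W_{x_ix_j}+O(M_{ij}+H_{ij})\big)\frac mn.\tag{8}$$

Fix $\gamma\in(0,1]$ and draw the seed $U$. Define $\bar{\mathbf H}$ and $\bar{\mathbf F}$ in the same way as $\bar{\mathbf A}$. For a labeling $y$ of $U$, let $\bar{\mathbf W}_y$ have entries $W_{y_iy_j}/|U|$. On $\mathbb R^U$ we use the normalized inner product $\langle u,v\rangle\triangleq|U|^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|$.

**Lemma 1.** *There is a constant $D$, depending only on the model, such that whp:*

- *(a) every degree in $\mathbf A$ is at most $Dm$;*
- *(b) $\sum_{i\in U}\mathbf e_{x_i}=\gamma np+O(n^{2/3})$, and both $\sum_{i\notin U}\mathbf e_{x_i}$ and $\sum_{i\notin U}\pi_{g_i}$ equal $(1-\gamma)np+O(n^{2/3})$;*
- *(c) $\|\bar{\mathbf F}-\bar{\mathbf W}_x\|_{\rm op}=O(m^{-1/2})$;*
- *(d) for all but $o(n)$ nodes $v\in[n]$, the vector $(\gamma m)^{-1}\sum_{i\in U}A_{iv}\mathbf e_{x_i}$ is within $o(1)$ of $\mathcal T_{x_v}$.*

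*Proof.* Parts (a) and (b) follow from Chernoff bounds.

For (c), we use [25, Theorem 5.2]: a graph with independent edges of probabilities at most $C\ln n/n$ is whp within $O(\sqrt{\ln n})$ of its mean in operator norm. Apply this to $\mathbf F$ given $(\mathbf H,x)$. The correction in (8) has absolute row sums $O(m^2/n)$.

For (d), condition on $x_v$. The summands are independent, and the vector has variance $O(1/m)$. Its mean is

$$\mu_{x_v}+\frac{1-\eta}m\sum_iM_{iv}\pi_{g_i}+o(1),$$

whose middle term lies in $\mathcal T$. Chebyshev's and Markov's inequalities give (d). □

The estimator stops with an arbitrary output if (a) fails.

### B.1 Labeling the Seed

Call the model *separated* if no two rows of $W$ differ by $\theta\mathbf 1$ with $|\theta|\le c$. If $\Gamma>0$, the model is separated. Indeed, such a difference with $\theta\ge0$ gives $\mu_a=\mu_b+\theta p$, and $\theta p=\sum_r\theta p_r\pi_r\in\mathcal T$.

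**Lemma 2.** *Let the model be separated, and fix $\gamma\in(0,1]$ and $\varepsilon>0$. From $\bar{\mathbf A}$ one can compute, in polynomial time, a list of bounded size that whp contains a labeling agreeing with $x$ on at least $(1-\varepsilon)|U|$ nodes of $U$.*

*Proof.* Put $\bar D=D/\gamma$, which bounds the row sums of $\bar{\mathbf A}$, and fix a small $\tau>0$. Call the objective of (5) the *mass* of $\mathbf X$. Call a nonnegative symmetric matrix *$K$-diffuse* if it is bounded entrywise by some $\mathbf B$ satisfying the last constraint of (5). Decreasing entries preserves this property, and the values of $K$ add when matrices are added.

Let $K_0=\max_{a,b}W_{ab}$. By Lemma 1(c), $\bar{\mathbf F}$ is whp $K_0$-diffuse, with $\mathbf B=\bar{\mathbf F}-\bar{\mathbf W}_x+K_0\mathbf J/|U|$.

Since $\Phi$ is nondecreasing with values in $[0,\bar D]$, some $K=3^jK_0$ with $0\le j\le\bar D/\tau$ satisfies $\Phi(3K)-\Phi(K)\le\tau$. The algorithm finds such a $K$ and an optimizer $\mathbf X$ of (5).

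*Step 1: $\mathbf X$ is nearly the sum of $\bar{\mathbf F}$ and a matrix independent of $x$.* For each possible $K$, let $\mathbf X_H$ be an optimizer of (5) with $\bar{\mathbf H}$ in place of $\bar{\mathbf A}$, chosen as a function of $(U,\mathbf H)$. Put $\mathbf X'=\mathbf X_H+\bar{\mathbf F}$.

The restriction of $\mathbf X$ to the stale edges is feasible for the program defining $\mathbf X_H$. Hence $\mathbf X'$ has mass at least $\Phi(K)$. The entrywise maximum of $\mathbf X$ and $\mathbf X'$ is $3K$-diffuse and at most $\bar{\mathbf A}$, so it has mass at most $\Phi(3K)$. Using $|s-s'|=2\max(s,s')-s-s'$, we obtain

$$|U|^{-1}\sum_{i,j}|X_{ij}-X'_{ij}|\le2\tau.$$

Each absolute row sum of $\mathbf X-\mathbf X'$ is at most $\bar D$. Thus, for every vector $\zeta$,

$$\|(\mathbf X-\mathbf X')\zeta\|\le\sqrt{2\bar D\tau}\,\max_i|\zeta_i|.\tag{9}$$

*Step 2: the communities lie near the leading eigenspace.* For $b=2,\dots,k$, define

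$$\zeta^b_i=\frac{\mathbb 1\{x_i=b\}}{\pi_{g_i}(b)}-\frac{\mathbb 1\{x_i=1\}}{\pi_{g_i}(1)},\qquad q^b_i=W_{x_ib}-W_{x_i1}.$$

Given $(U,\mathbf H)$, the $\zeta^b_i$ are independent, centered, and bounded by $1/\kappa$. In each row of $\mathbf X_H$, the squared entries sum to $O(1/m)$. Therefore $\|\mathbf X_H\zeta^b\|=o(1)$ whp, simultaneously for the boundedly many possible $K$. The same holds for $\bar{\mathbf H}\zeta^b$. By the law of large numbers, $\|\bar{\mathbf W}_x\zeta^b-q^b\|=o(1)$ whp. Lemma 1(c) now gives

$$\|\mathbf X'\zeta^b-q^b\|=o(1),\qquad\|\bar{\mathbf A}\zeta^b-q^b\|=o(1).\tag{10}$$

Let $\mathcal S$ be spanned by the eigenvectors of $\mathbf X$ whose eigenvalues have modulus at least $\tau$. By (9) and (10), each $q^b$ is within $(\tau+\sqrt{2\bar D\tau})/\kappa+o(1)$ of $\mathcal S$.

*Step 3: $\mathcal S$ has bounded dimension.* Let $\mathbf P$ be the spectral projection of $\mathbf X$ for the eigenvalues at least $\tau$, or for those at most $-\tau$. Let $r$ be its rank. Define

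$$Z_{ij}=P_{ij}^2/\sqrt{P_{ii}P_{jj}},$$

with $Z_{ij}=0$ if the denominator vanishes. This matrix is nonnegative, is positive semidefinite by the Schur product theorem, and has trace $r$. Since $\sum_jP_{ij}^2=P_{ii}$, the AM–GM inequality gives $\sum_{i,j}Z_{ij}\le|U|$. It also gives $\sum_{i,j}X_{ij}\sqrt{P_{ii}P_{jj}}\le\bar Dr$. By Cauchy–Schwarz and the constraints of (5),

$$\tau^2r^2\le\langle\mathbf X,\mathbf P\rangle_F^2\le\bar Dr\,\langle\mathbf X,\mathbf Z\rangle_F\le\bar Dr\,\langle\mathbf B,\mathbf Z\rangle_F\le\bar DrK(1+m^{-1/4}r).$$

For large $n$, it follows that $r\le2\bar DK/\tau^2$.

*Step 4: enumeration.* Take a $\tau$-net, of bounded size, of the ball of radius $K_0$ in $\mathcal S$. For each tuple $(u^2,\dots,u^k)$ of net points, give node $i$ the label $a$ whose segment

$$\{(W_{ab}-W_{a1})_{b=2}^k\}\times[d_a,d_a+c]$$

is nearest to $(u^2_i,\dots,u^k_i,(\bar{\mathbf A}\mathbf 1)_i)$. These segments are pairwise disjoint because the model is separated.

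For some tuple, $\|u^b-q^b\|^2=O(\tau)+o(1)$ for every $b$. By Lemma 1(d), $(\bar{\mathbf A}\mathbf 1)_i$ is within $o(1)$ of $[d_{x_i},d_{x_i}+c]$ for all but $o(n)$ nodes. That tuple therefore mislabels a fraction $O(\tau)+o(1)$ of $U$, which is below $\varepsilon$ for small $\tau$. □

### B.2 Extending a Labeling of the Seed

Assume $\Gamma>1$, so that the compact sets $\mathcal T_a$ are pairwise disjoint. We choose three small constants in order: first $\delta$, then $\xi\le\delta$, then $\varepsilon$. Set $\gamma=\delta$. Constants in $O(\delta)$ depend only on the model. Define

$$\Psi_a(y)\triangleq\min_{u\in\mathcal T_a}\mathrm{KL}(y\|u).$$

The *extension* of a labeling $\hat x$ of $U$ is computed in three steps.

1. **Provisional labels.** For $v\notin U$, let $y_v=(\delta m)^{-1}\sum_{j\in U}A_{jv}\mathbf e_{\hat x_j}$. Set $z_v=a$ if $y_v$ is within $\delta$ of $\mathcal T_a$. If there is no such $a$, the node $v$ is *flagged*.
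2. **Votes.** For a target $i\notin U$, let $N$ be its set of neighbors outside $U$, and let $\Omega=[n]\setminus(U\cup N\cup\{i\})$. A *witness* of $j\in N$ is a node of $\Omega$ adjacent to $j$ and to no other node of $N$. Draw independent thresholds $\tau_j$ uniformly from $[\delta,2\delta]$. Node $j$ abstains if more than $\tau_jm$ of its witnesses are flagged. Otherwise it votes for the label $a$ whose $\mathcal T_a$ is nearest to $m^{-1}\sum_v\mathbf e_{z_v}$, summed over its unflagged witnesses.
3. **Decision.** Let $mY\in\mathbb Z^k$ count the votes for each label. Give $i$ a label $a$ minimizing $\Psi_a(Y)$.

Let $\mathcal F$ be generated by $U$, $\mathbf H$, and the labels and fresh edges inside $U$. Suppose that $\hat x$ is $\mathcal F$-measurable. Let $\mathcal E\in\mathcal F$ be the event that $\hat x$ differs from $x$ on at most $\varepsilon|U|$ nodes, all stale degrees are at most $Dm$, and the first and third estimates of Lemma 1(b) hold.

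The *record* of $v\notin U$ consists of $x_v$ and the fresh edges from $v$ to $U$. Given $\mathcal F$, the records are independent, and the record of $v$ determines the outcome of step 1 at $v$. Call $v$ *wrong* if it is unflagged and $z_v\ne x_v$.

The errors of $\hat x$ may be concentrated in the stale neighborhood of a node. The next lemma shows that this cannot produce wrong labels without also producing flags.

**Lemma 3.** *On $\mathcal E$, uniformly over $v\notin U$,*

$$\mathbb P(v\text{ is wrong}\mid\mathcal F)\le\kappa^{-1}\,\mathbb P(v\text{ is flagged}\mid\mathcal F)+o(1).$$

*Proof.* Split $y_v=h+f$ into its stale and fresh parts. The vector $h$ is $\mathcal F$-measurable. Given $x_v=a$, the vector $f$ has mean $\mu_a+O(\varepsilon)+o(1)$ and variance $o(1)$, by (8). Thus $|f-\mu_a|\le\delta$ with probability $1-o(1)$.

Suppose that, for some $a$, the point $\mu_a+h$ is more than $2\delta$ from every $\mathcal T_b$. Since $x_v=a$ with probability at least $\kappa$, the node is flagged with probability at least $\kappa-o(1)$, and the claim follows.

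Otherwise there is a map $\phi:[k]\to[k]$ such that $h+\mu_a-\mu_{\phi(a)}$ is within $2\delta$ of $\mathcal T$ for every $a$. Average these points over a cycle of $\phi$. The $\mu$ terms cancel and $\mathcal T$ is convex, so $h$ is within $2\delta$ of $\mathcal T$. Then $y_v$ is within $3\delta$ of $\mathcal T_{x_v}$ with probability $1-o(1)$. For small $\delta$, this excludes a wrong label. □

**Lemma 4.** *The constants can be chosen so that, for every $\mathcal F$-measurable $\hat x$, the probability that $\mathcal E$ holds and the extension mislabels some node outside $U$ tends to zero.*

*Proof.* We work on $\mathcal E$ and on the events of Lemma 1. In each conditional estimate we use only the parts of these events that are determined by the conditioning.

*Step 1: fresh edges rarely reach unreliable nodes.* Let $\mathcal B_1$ be the set of flagged or wrong nodes. Let $\mathcal B_2$ be the set of nodes outside $U$ with more than $\delta m$ stale neighbors in $\mathcal B_1$.

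A node of $\mathcal B_1$ is either an exception in Lemma 1(d) or has more than $\delta^2m/4$ mislabeled neighbors in $U$. Counting edges gives

$$|\mathcal B_1|\le4D\varepsilon n/\delta^2+o(n),\qquad|\mathcal B_2|\le D|\mathcal B_1|/\delta.$$

Both sets are determined by $\mathcal F$ and the records. Given these, the fresh edges outside $U$ are independent with probabilities $O(m/n)$. A given node outside $U$ thus has more than $\xi m$ fresh neighbors in $\mathcal B_1\cup\mathcal B_2$ with probability at most $(C_\delta\varepsilon/\xi)^{\xi m}$, where $C_\delta$ depends only on $\delta$ and the model. For small $\varepsilon$ this is at most $n^{-2}$. We may therefore assume that no node outside $U$ has that many.

*Step 2: almost all votes are correct.* Fix a target $i\notin U$. For $j\in N$, let $V_j$ be the set of nodes of $\Omega$ that have a stale edge to $j$ and to no other node of $N$. These sets are disjoint. Call $j$ *silent* if $V_j$ contains more than $\tau_jm$ flags. Consider four ways in which $j$ may fail.

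- **(F1)** It has more than $(c+\delta)m$ stale neighbors in $\Omega$.
- **(F2)** The number of wrong nodes in $V_j$ exceeds $\delta m$ plus $\kappa^{-1}$ times the number of flags in $V_j$, or $\big|\sum_{v\in V_j}(\mathbf e_{x_v}-\pi_{g_v})\big|>\delta m$.
- **(F3)** $\big|m^{-1}\sum_{v\in\Omega}F_{jv}\mathbf e_{x_v}-(1-\delta)\mu_{x_j}\big|>\delta$.
- **(F4)** The number of flags in $V_j$ is within $2\xi m$ of $\tau_jm$.

Given $(U,x,N)$, the events (F1) are independent over $j$, and each has probability $o(1)$ by Chebyshev's inequality. The same is true of (F3) given $(\mathcal F,x,N)$.

For (F2), condition on $(\mathcal F,x_i,N)$. The records in $\Omega$ remain independent. Conditioning on $F_{iv}=0$ changes the law of each by a factor $1+O(m/n)$. The sets $V_j$ are disjoint and have size at most $Dm$. By Lemma 3 and Chebyshev's inequality, the events (F2) are therefore independent with probability $o(1)$.

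Given everything except the thresholds, the events (F4) are independent with probability at most $4\xi/\delta$.

Since $|N|\le Dm$, more than $\delta m$ failures of any one type occur with probability at most $2^{Dm}(4\xi/\delta)^{\delta m}$ for large $n$. This is at most $n^{-2}$ for small $\xi$.

Call $v\in\Omega$ a *collision* if it has at least two edges to $N$, at least one of them fresh. Given $(\mathcal F,x,N)$, collisions are independent, and their probabilities sum to $O(m^4/n)$. So there is at most one collision, except with probability $O(m^8/n^2)$. Apart from collisions, the witnesses of $j$ are exactly $V_j$ and the fresh neighbors of $j$ in $\Omega$.

Now let $j$ have no failure. By Step 1 and the absence of (F4), $j$ abstains if and only if it is silent. If it is not silent, $V_j$ contains at most $2\delta m$ flags, and hence $O(\delta)m$ wrong nodes. The vector used for its vote is then within $O(\delta)$ of

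$$\mu_{x_j}+m^{-1}\sum_{v\in V_j}\pi_{g_v}.$$

Since $|V_j|\le(c+\delta)m$, this point is within $\delta$ of $\mathcal T_{x_j}$. For small $\delta$, node $j$ therefore votes for $x_j$.

Let $mY^\circ$ count the true labels of all fresh neighbors of $i$ in $N$, together with those of its stale neighbors in $N$ that are not silent. Silent fresh neighbors lie in $\mathcal B_2$, so there are at most $\xi m$ of them. At most $4\delta m$ neighbors fail. Consequently, outside an event of probability $o(1/n)$,

$$|Y-Y^\circ|\le9\delta.\tag{11}$$

*Step 3: large deviations of $Y^\circ$.* Condition on $\mathcal F$ and $x_i=a$. The labels of the stale neighbors of $i$ in $N$ are independent of $N$, of the labels of its fresh neighbors, of the records in $\Omega$, and of the thresholds. They are therefore independent of which nodes are silent. For $t\in\mathbb R^k$, with $e^t$ taken entrywise, this gives

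$$\mathbb E\big[e^{m\,t\cdot Y^\circ}\mid\mathcal F,x_i=a\big]\le e^{m\,\mu'\cdot(e^t-\mathbf 1)}\prod_{j:H_{ij}=1}\max\{1,\pi_{g_j}\cdot e^t\}.$$

Here $m\mu'$ is the expected label count of the fresh neighbors of $i$ outside $U$. On $\mathcal E$ we have $(1-2\delta)\mu_a\le\mu'\le\mu_a$ for large $n$, so

$$\mu'\cdot(e^t-\mathbf 1)\le\mu_a\cdot(e^t-\mathbf 1)+2\delta d_a.$$

The expectation of the product over $\mathbf H$ is at most

$$\exp\Big(\sum_j(1-\eta)M_{ij}\,(\pi_{g_j}\cdot e^t-1)_+\Big)\le\exp\Big(m\max_{h\in\mathcal T}h\cdot(e^t-\mathbf 1)\Big).$$

The function $t\cdot y-u\cdot(e^t-\mathbf 1)$ is concave in $t$ and linear in $u\in\mathcal T_a$, and its supremum over $t$ is $\mathrm{KL}(y\|u)$. Markov's inequality and the minimax theorem give, for every $y\ge0$,

$$\mathbb P(i\notin U,\ \mathcal E,\ x_i=a,\ Y^\circ=y)\le n^{-\Psi_a(y)+2\delta d_a}.\tag{12}$$

By (6), $\max\{\Psi_a(y),\Psi_b(y)\}\ge\Gamma$ for all $y\ge0$ and $a\ne b$. An error at a node with label $a$ therefore requires $\Psi_a(Y)\ge\Gamma$.

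The function $\Psi_a$ is uniformly continuous on $\{y\ge0:|y|\le D\}$. For small $\delta$, an error and (11) thus imply

$$\Psi_a(Y^\circ)-2\delta d_a\ge(1+\Gamma)/2.$$

There are $O(m^k)$ possible values of $Y^\circ$ with $|Y^\circ|\le D$. By (12), this event has probability $O(m^kn^{-(1+\Gamma)/2})=o(1/n)$. A union bound over $i$ completes the proof. □

### B.3 Combining Two Seeds

**Lemma 5.** *Let $\Gamma>1$, and take $\delta$ and $\varepsilon$ from Lemma 4. Suppose a polynomial-time procedure maps $\bar{\mathbf A}$ to at most $L$ labelings of $U$, where $L$ is fixed. Suppose that whp one of them differs from $\sigma\circ x$ on at most $\varepsilon|U|$ nodes, for some symmetry $\sigma$. Then a randomized polynomial-time $L$-list estimator achieves exact recovery.*

*Proof.* Place each node in $U_1$ with probability $\delta$, in $U_2$ with probability $\delta$, and otherwise in neither. Run the procedure on both seeds, and close the second list under symmetries.

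For each member of the first list, label $[n]\setminus U_1$ by its extension. Select the member of the second list that agrees most with these labels on $U_2$, and use the extension of that member to label $U_1$. This produces at most $L$ labelings.

For a symmetry $\sigma$, the labels $\sigma\circ x$ follow the same model with the admissible past $(\sigma\circ g,\mathbf M)$. Apply Lemma 4 to every position in the two lists and to every $\sigma$. Whp, every member that differs from some $\sigma\circ x$ on at most an $\varepsilon$ fraction of its seed extends to exactly $\sigma\circ x$.

The accurate member of the first list thus gives $\sigma\circ x$ outside $U_1$. The member selected from the second list is then accurate for the same $\sigma$, and gives $\sigma\circ x$ on $U_1$. □

Theorem 2 follows from Lemmas 2 and 5. □

## Appendix C: Proof of Theorem 3

Let $W_{\min}=\min_{a,b}W_{ab}$. Draw $g,y^1,\dots,y^L$ independently from $p^{\otimes n}$. For $i\ne j$, set

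$$(1-\eta)M_{ij}=\frac mn\sum_{\ell=1}^L\big(W_{y^\ell_iy^\ell_j}-W_{\min}\big).$$

Whp the row sums of the right side are at most $(L\lambda+o(1))m<cm$, so the past is admissible.

The labeling $y^0\triangleq x$ also has law $p^{\otimes n}$ and is independent of $y^1,\dots,y^L$. By (1), the edge probabilities given these $L+1$ labelings are

$$\frac mn\Big(\sum_{\ell=0}^LW_{y^\ell_iy^\ell_j}-LW_{\min}\Big).$$

The labelings are therefore exchangeable given $\mathbf A$.

Whp their pairwise distances are at least $1-\sum_ap_a^2-o(1)>2\varepsilon$. A list of $L$ labelings is then within $\varepsilon$ of at most $L$ of them. By exchangeability, the average success probability is at most $L/(L+1)+o(1)$. The same bound holds for some admissible past. □

## Appendix D: Proof of Theorem 4

Fix $\gamma\in(0,1]$ and use the notation of Appendix B. The first regularity condition implies that no two rows of $W$ differ by a constant vector, so Lemma 2 applies. We reduce its list to $L^*$ members.

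Let $\mathcal U$ be spanned by $\mathbf 1$ and the eigenvectors of $\bar{\mathbf H}$ whose eigenvalues have modulus at least $m^{-1/4}$. Let $\mathbf P_{\mathcal U}$ be the orthogonal projection onto it. This space is used only in the analysis. It is independent of $x$, and whp $\dim\mathcal U=o(n)$ because $\operatorname{tr}\bar{\mathbf H}^2=O(n/m)$. Moreover,

$$\|\bar{\mathbf H}(\mathbf I-\mathbf P_{\mathcal U})\|_{\rm op}=\|(\mathbf I-\mathbf P_{\mathcal U})\bar{\mathbf H}\|_{\rm op}\le m^{-1/4}.\tag{13}$$

Write $\chi^y_a$ for the indicator of $\{i\in U:y_i=a\}$. The next lemma says that, as far as the stale graph can detect, each true community can imitate any bounded weighting of the nodes.

**Lemma 6.** *Fix constants $R,\Lambda\ge1$, and let $\varphi(s)$ be either $s_+$ or $\operatorname{dist}(s,\{0,1\})$, applied entrywise. Whp the following hold for every $a$, with uniform error terms.*

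- *(a) Every $u\in\mathcal U$ with $\|u\|\le R$ satisfies $\langle\chi^x_a,\varphi(u)\rangle\ge\kappa\langle\mathbf 1,\varphi(u)\rangle-o(1)$.*
- *(b) For every $\nu\in[0,\Lambda]^U$ there is $\nu'\in[0,\Lambda/\kappa]^U$, supported on $\{x=a\}$, with $\|\mathbf P_{\mathcal U}(\nu'-\nu)\|=o(1)$.*

*Proof.* Both functions are 1-Lipschitz and satisfy $0\le\varphi(s)\le|s|$. For fixed $u$ and $t>0$, Hoeffding's inequality shows that (a) fails by more than $t$ with probability at most $\exp(-2|U|t^2/R^2)$. The ball in $\mathcal U$ has a $t$-net of size $e^{o(n)}$. A union bound proves (a).

For (b), apply the minimax theorem and then (a):

$$\begin{aligned}\min_{\nu'}\|\mathbf P_{\mathcal U}(\nu-\nu')\|&=\max_{u\in\mathcal U,\,\|u\|\le1}\Big(\langle u,\nu\rangle-\frac\Lambda\kappa\langle u_+,\chi^x_a\rangle\Big)\\&\le\Lambda\max_{u\in\mathcal U,\,\|u\|\le1}\Big(\langle u_+,\mathbf 1\rangle-\frac1\kappa\langle u_+,\chi^x_a\rangle\Big)=o(1).\qquad\square\end{aligned}$$

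**Screening.** Run Lemma 2 with accuracy $\omega^4$, where $\omega>0$ is a small constant chosen last. Keep a candidate $y$ only if, for every $r$,

$$|\langle\mathbf 1,\chi^y_r\rangle-p_r|\le2\omega^2,\qquad\min_{|s|\le R_0,\ \|v\|\le R_0}\|\chi^y_r-s\mathbf 1-\bar{\mathbf A}v\|\le2\omega^2.\tag{14}$$

By the first regularity condition, each $\chi^x_r$ is a fixed linear combination of $\mathbf 1,q^2,\dots,q^k$. By (10), the accurate candidate passes whp, for a constant $R_0$ depending only on the model.

**Lemma 7.** *For small $\omega$, whp every $y$ satisfying (14) is one of the following:*

- *a* copy, *which differs from $\sigma\circ x$ on an $O(\omega)$ fraction of $U$, for some symmetry $\sigma$;*
- *a* decoy, *for which every $\chi^y_r$ is within $2\omega$ of $\mathcal U$.*

*The distance between a copy and a decoy exceeds $\kappa p_{\min}/2$, where $p_{\min}=\min_ap_a$.*

*Proof.* Fix $r$. By (13), (14) and Lemma 1(c), there are $u\in\mathcal U$ and $\psi\in\mathbb R^k$, both of bounded norm, such that $\chi^y_r$ is within $3\omega^2$ of $(u_i+\psi_{x_i})_{i\in U}$.

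Take $\varphi=\operatorname{dist}(\cdot,\{0,1\})$. For every $a$ we have $\langle\chi^x_a,\varphi(u+\psi_a\mathbf 1)\rangle\le3\omega^2$. Since $u+\psi_a\mathbf 1\in\mathcal U$, Lemma 6(a) gives

$$\langle\mathbf 1,\varphi(u+\psi_a\mathbf 1)\rangle\le4\omega^2/\kappa.\tag{15}$$

There are two cases.

*Case 1: $\max\psi-\min\psi\le\omega$.* Then $\chi^y_r$ is within $2\omega$ of $\mathcal U$. Lemma 6(a) with $\varphi(s)=s_+$ gives

$$\langle\chi^x_a,\chi^y_r\rangle\ge\kappa p_r-O(\omega)\qquad\text{for every }a.\tag{16}$$

*Case 2: $\max\psi-\min\psi>\omega$.* By (15), outside an $O(\omega)$ fraction of the nodes, both $u_i+\max\psi$ and $u_i+\min\psi$ are within $\omega/2$ of $\{0,1\}$. They cannot be that close to the same point, so $|u_i+\min\psi|\le\omega/2$. Hence, outside an $O(\omega)$ fraction, $\chi^y_r(i)$ is the nearest integer to $\psi_{x_i}-\min\psi$. Up to such a fraction, the class $\{y=r\}$ is thus a union of true communities. This union is nonempty by (14).

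A class in Case 2 nearly contains a true community, so by (16) it would intersect any class in Case 1. The classes of $y$ are disjoint, so they all fall in the same case.

In Case 1, $y$ is a decoy. In Case 2, the $k$ disjoint nonempty unions define a permutation $\sigma$. By (14) and Lemma 1(b), $\sigma$ preserves $p$ when $\omega$ is small. By regularity it is a symmetry, and $y$ is a copy. The last assertion follows from (16). □

Among the candidates that pass (14), retain a maximal subset with pairwise distances greater than $\kappa p_{\min}/4$. By Lemma 7, it contains exactly one copy. All its other members are decoys.

**Elimination.** Write $L=L^*$, and fix a small tolerance $\xi>0$. While more than $L$ candidates remain, choose $L+1$ of them, $y^0,\dots,y^L$, and put

$$\mathbf G=\bar{\mathbf A}-\sum_{\ell=0}^L\bar{\mathbf W}_{y^\ell}.$$

For each $a\in[k]$, start from $\nu_0=\mathbf 1$. For $\ell=0,\dots,L$, seek $\nu_{\ell+1}\in[0,\kappa^{-\ell-1}]^U$, supported on $\{y^\ell=a\}$, such that

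$$\|\mathbf G(\nu_{\ell+1}-\nu_\ell)\|\le\xi,\qquad\big|\langle\chi^{y^{\ell'}}_r,\nu_{\ell+1}-\nu_\ell\rangle\big|\le\xi\quad\text{for all }r\text{ and all }\ell'\ne\ell.\tag{17}$$

Each step is a convex feasibility problem. At the first infeasible step, delete $y^\ell$ and start a new round.

**Lemma 8.** *If $\xi$ and then $\omega$ are small enough, whp the copy is never deleted, and every round deletes a candidate.*

*Proof.* Suppose $y^\ell$ is the copy, close to $\sigma\circ x$. Apply Lemma 6(b) to $\nu_\ell$ and the community $\sigma^{-1}(a)$, and set the resulting vector to zero outside $\{y^\ell=a\}$. This gives a vector $\nu_{\ell+1}$ with the required range and support, and

$$\|\mathbf P_{\mathcal U}(\nu_{\ell+1}-\nu_\ell)\|=O(\sqrt\omega).$$

The other candidates are decoys, so the inner products in (17) are $O(\sqrt\omega)$. For the same reason, $\|\bar{\mathbf W}_{y^{\ell'}}(\nu_{\ell+1}-\nu_\ell)\|=O(\sqrt\omega)$ for $\ell'\ne\ell$. By (13), $\|\bar{\mathbf H}(\nu_{\ell+1}-\nu_\ell)\|=O(\sqrt\omega)$. Since $\sigma$ preserves $W$, Lemma 1(c) gives $\|\bar{\mathbf F}-\bar{\mathbf W}_{y^\ell}\|_{\rm op}=O(\sqrt\omega)$. Thus (17) holds for small $\omega$, and the copy is not deleted.

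Now suppose a round deletes nothing. Let $\nu^a$ be the final vector obtained for label $a$. Then $\|\mathbf G(\nu^a-\mathbf 1)\|=O(\xi)$.

Since $L\ge1$, each step changes $\langle\mathbf 1,\nu_\ell\rangle$ by at most $k\xi$. Step $\ell$ moves all the weight into $\{y^\ell=a\}$, and later steps change the weight of each class of $y^\ell$ by $O(\xi)$. Hence

$$\langle\chi^{y^\ell}_r,\nu^a\rangle=\mathbb 1\{r=a\}+O(\xi)\qquad\text{for all }\ell,r.$$

Put $G_0=\langle\mathbf 1,\mathbf G\mathbf 1\rangle$. Using the symmetry of $\mathbf G$, and (14) with $2\omega^2\le\xi$, we obtain

$$\begin{aligned}\langle\nu^a,\bar{\mathbf A}\nu^b\rangle&=G_0+(L+1)W_{ab}+O(\xi),\\ \langle\nu^a,\bar{\mathbf A}\mathbf 1\rangle&=G_0+(L+1)d_a+O(\xi).\end{aligned}$$

The first left side is at least $W_{\min}-O(\xi)$, by Lemma 1(c) and the nonnegativity of the entries of $\bar{\mathbf H}$. The second is at most $\max_rd_r+c+O(\xi)$, by Lemma 1(a) and (d).

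Minimize over $(a,b)$ in the first identity, maximize over $a$ in the second, and subtract. This gives

$$(L+1)\lambda\le\lambda+c+O(\xi).$$

Since $L^*\lambda>c$, this is false for small $\xi$. □

Elimination therefore ends with at most $L^*$ candidates, one of which is a copy. Choose $\omega$ so that its error fraction is at most $\varepsilon$. Taking $\gamma=1$ proves part 2 of Theorem 4. Taking $\gamma=\delta$ and applying Lemma 5 proves part 1. □

## References

[1] J. Zahedi Moghaddam and A. Nosratinia, "Community detection in dynamic networks: Exact recovery under two link evolution models."

[2] P. Barucca, F. Lillo, P. Mazzarisi, and D. Tantari, "Disentangling group and link persistence in dynamic stochastic block models," *J. Stat. Mech.*, p. 123407, 2018.

[3] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, 2016.

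[4] E. Mossel, J. Neeman, and A. Sly, "Consistency thresholds for the planted bisection model," in *Proc. STOC*, 2015.

[5] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," in *Proc. FOCS*, 2015.

[6] B. Hajek, Y. Wu, and J. Xu, "Achieving exact cluster recovery threshold via semidefinite programming," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016.

[7] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, and L. Peel, "Detectability thresholds and optimal algorithms for community structure in dynamic networks," *Phys. Rev. X*, vol. 6, p. 031005, 2016.

[8] K. Avrachenkov, M. Dreveton, and L. Leskelä, "Community recovery in non-binary and temporal stochastic block models," arXiv:2008.04790.

[9] U. Feige and J. Kilian, "Heuristics for semirandom graph problems," *J. Comput. Syst. Sci.*, vol. 63, no. 4, 2001.

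[10] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, "Learning communities in the presence of errors," in *Proc. COLT*, 2016.

[11] J. Ding, T. d'Orsi, R. Nasser, and D. Steurer, "Robust recovery for stochastic block models," arXiv:2111.08568.

[12] A. Liu and A. Moitra, "Minimax rates for robust community detection," arXiv:2207.11903.

[13] S. Mohanty, P. Raghavendra, and D. X. Wu, "Robust recovery for stochastic block models, simplified and generalized," arXiv:2402.13921.

[14] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer, "Optimal robust community detection," arXiv:2611.25157.

[15] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, "Constant factor approximation for balanced cut in the PIE model," arXiv:1406.5665.

[16] S. Péché and V. Perchet, "Robustness of community detection to random geometric perturbations," in *Proc. NeurIPS*, 2020.

[17] M. Esmaeili and A. Nosratinia, "Community detection with known, unknown, or partially known auxiliary latent variables," arXiv:2301.04088.

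[18] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. STOC*, 2017.

[19] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, no. 2, 1988.

[20] B. L. Hughes, "The smallest list for the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 43, no. 3, 1997.

[21] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, no. 6, 1965.

[22] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. FOCS*, 2011.

[23] A. Kolla, "Spectral algorithms for unique games," *Comput. Complexity*, vol. 20, no. 2, 2011.

[24] N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy, "Efficient testing of large graphs," *Combinatorica*, vol. 20, no. 4, 2000.

[25] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, no. 1, 2015.
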